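# Influence Blocking under the Competitive Linear Threshold Model: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A rumor in a social network can be fought by seeding a competing message. The main theorem of He, Song, Chen and Jiang states that, under the competitive linear threshold (CLT) model, the expected number of nodes saved is a monotone and submodular function of the seed set. We show that the submodularity claim is false for the process they analyze, in which a node passes on only the opinion it has adopted. The counterexample is deterministic and has eleven nodes. The theorem becomes true, for all graphs and weights, if at least one opinion can travel through nodes holding the other. This includes both distance criteria used in the original proof. For these models we give a short proof: a node is saved exactly when the seeds meet an explicit random set. For the CLT process itself, we prove monotonicity in general and submodularity on a class of networks. We also show that approximation within $n^{1/2-\epsilon}$ is NP-hard.

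## 1 Introduction

When a harmful opinion starts to spread, a defender may persuade a few users to spread the opposite opinion. Choosing these users is the *influence blocking maximization (IBM)* problem. He et al. [5] studied it under the CLT model. Their main result, Theorem 4.2 of [5], asserts that the objective $\sigma_{NIR}$ is monotone and submodular, which would give the greedy algorithm a ratio of $1-1/e$.

Our aim was a simpler proof of this theorem. **We do not prove it at full strength, because as stated it is false.** One positive seed can protect a node through which a second seed's influence has to pass. The two seeds together then save a node that neither saves alone.

We therefore determine what is true. Each opinion is either *confined* to the nodes that adopt it or *free* to pass through all nodes. This gives four models, and in the CLT model both opinions are confined. We prove the following.

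- The objective is monotone in all four models (Lemma 4.1).
- It is submodular in the three models with a free opinion (Theorem 4.3).
- In the CLT model it is not submodular (Theorem 4.1), and no polynomial-time algorithm has a constant ratio unless P = NP (Theorem 4.2).
- In the CLT model it is submodular if negative influence can travel only along shortest paths (Theorem 4.4).

Theorem 4.3 contains what the combinatorial argument of [5] establishes, and its proof is simpler in two ways. We pass from thresholds to random edges without computing conditional probabilities. We also replace the four lemmas on paths and differences of blocking sets (Lemmas 4.2–4.5 of [5]) by one set for each node.

Section 2 reviews earlier work and Section 3 defines the models. Section 4 contains the counterexample and the proofs, and Section 5 concludes. The hardness reduction is in the Appendix.

## 2 Related Work

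Kempe et al. [7] showed that the linear threshold (LT) model is equivalent to letting each node choose at most one random in-edge. Borodin et al. [2] studied competitive extensions of the LT model and showed that maximizing one's own influence need not be submodular. He et al. [5] let each node choose one in-edge for each opinion, and we use their construction. The criterion in case (a) of our Lemma 4.3 restates their Lemma 4.3. We identify a model in which it holds and prove it there.

Writing an objective as the probability of meeting a random set is the reverse sampling idea of Borgs et al. [1]. Tong et al. [14] and Tong and Du [12] applied it to rumor blocking under the independent cascade (IC) model. Under the LT model with no competing opinion, Khalil et al. [8] and Sun et al. [11] proved diminishing returns for deleting edges or nodes.

The closest negative result is that of Budak et al. [3], who showed that blocking under the IC model is not submodular when the two campaigns have separate parameters. Simpson et al. [10] stressed that in the multi-campaign IC model the rumor can obstruct the paths of the truth. Our counterexample shows that obstruction also matters under linear thresholds. Tong, Wu and Du [13] proved inapproximability with more than two cascades, while citing [5] among the sources of a $1-1/e$ guarantee for two.

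We know of no earlier counterexample to the theorem of [5]. Influence blocking is also treated in the monograph [4], whose text we were unable to compare with ours.

## 3 Competitive Linear Threshold Model

Let $G=(V,E)$ be a directed graph with $n$ nodes. For each sign $*\in\{+,-\}$ there are weights $w^*_{uv}\ge0$, vanishing outside $E$, with $\sum_u w^*_{uv}\le1$ for every $v$. The thresholds $\theta^*_v$ are independent and uniform on $(0,1]$. The negative seed set $N_0$ is fixed, and the positive seed set is $S\subseteq V\setminus N_0$.

Let $A^*_t$ be the set of nodes transmitting sign $*$ at step $t$, with $A_0^+=S$ and $A_0^-=N_0$. The *arrival time* $\tau^*(v)$ is $0$ if $v$ is a seed of sign $*$. Otherwise it is the first $t\ge1$ such that
$$\sum_{u\in A^*_{t-1}}w^*_{uv}\ \ge\ \theta^*_v, \tag{3.1}$$
or $\infty$ if there is none.

A node permanently adopts the first sign to arrive, and ties go to the negative sign. Thus $v$ becomes *+active* at step $\tau^+(v)$ if $\tau^+(v)<\tau^-(v)$. It becomes *−active* at step $\tau^-(v)$ if this time is finite and $\tau^-(v)\le\tau^+(v)$.

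It remains to say which nodes transmit.

- Sign $*$ is **confined** if $A^*_t$ is the set of nodes that have adopted it by step $t$.
- Sign $*$ is **free** if $A^*_t=\{v:\tau^*(v)\le t\}$.

In the **CLT model** both signs are confined. This is the process of [5]. The proof of Lemma 4.1 there sums positive weights only over +active nodes and negative weights only over −active nodes, and so do Equations (5.2)–(5.5) there.

We call the other three models **relaxed**. The informal description in [5] speaks of the two influences propagating independently. Reading this as no interaction at all gives the relaxed model with both signs free, so that reading is covered too.

## 4 Influence Blocking Maximization Problem

We first define the objective and give the negative results. We then prove the corrected theorem, and finally return to the CLT model.

### 4.1 Problem definition and a counterexample.

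Let $N(S)$ be the final set of −active nodes. The *negative influence reduction* is
$$\sigma_{NIR}(S)=\mathbb E\,|N(\emptyset)\setminus N(S)|,$$
where both runs use the same thresholds. The IBM problem is to maximize it subject to $|S|\le k$. A set function is *monotone* if the gain from adding a node $x$ to $S$ is always nonnegative. It is *submodular* if this gain never increases as $S$ grows.

In our constructions, a *positive edge* has $(w^+,w^-)=(1,0)$ and a *negative edge* has $(w^+,w^-)=(0,1)$. With such edges the process does not depend on the thresholds.

**Theorem 4.1.** *In the CLT model, $\sigma_{NIR}$ need not be submodular, even on an acyclic graph with one negative seed.*

*Proof.* Let $N_0=\{r\}$, and let $G$ be the union of three paths:
$$
\begin{array}{ll}
r\to a\to c & \text{(negative edges)},\\
r\to b_1\to b_2\to b_3\to b_4\to u & \text{(negative edges)},\\
s\to x_1\to x_2\to c\to u & \text{(positive edges)}.
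\end{array}
$$
For every $S\subseteq\{a,s\}$, the nodes $r,b_1,\dots,b_4$ become −active and $s,x_1,x_2$ do not. The other three nodes behave as follows.

| $S$ | $a$ | $c$ | $u$ | $\sigma_{NIR}(S)$ |
|---|---|---|---|---|
| $\emptyset$ | − at step 1 | − at step 2 | − at step 5 | 0 |
| $\{s\}$ | − at step 1 | − at step 2 | − at step 5 | 0 |
| $\{a\}$ | + at step 0 | inactive | − at step 5 | 2 |
| $\{a,s\}$ | + at step 0 | + at step 3 | + at step 4 | 3 |

Adding $s$ to $\emptyset$ gains $0$, while adding $s$ to $\{a\}$ gains $1$. ∎

No ties occur, so another tie-breaking rule would not help.

The example also locates the error in [5]. For $S=\{s\}$, the positive distance to $u$ is $4$ and the negative distance is $5$. Lemmas 4.1 and 4.3 of [5] therefore predict that $u$ is saved. In fact the positive influence stops at $c$, which is already −active. The proof of Lemma 4.1 in [5] treats a step-by-step process on the random edges, but that process does not agree with the distance rule in the lemma's statement.

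The approximation guarantee cannot be recovered by a different argument.

**Theorem 4.2.** *For every fixed $0<\epsilon<1/2$, it is NP-hard to approximate IBM in the CLT model within a factor $n^{1/2-\epsilon}$, even on acyclic graphs with weights in $\{0,1\}$.*

The proof chains together copies of the node $c$ and is given in the Appendix.

### 4.2 Monotonicity, submodularity and the greedy algorithm.

**Lemma 4.1.** *In all four models, for fixed thresholds, $S\subseteq T$ implies $N(T)\subseteq N(S)$. Hence $\sigma_{NIR}$ is monotone, and*
$$\sigma_{NIR}(S)=\mathbb E|N(\emptyset)|-\mathbb E|N(S)|. \tag{4.1}$$

*Proof.* We show by induction on $t$ that $A^+_t(S)\subseteq A^+_t(T)$ and $A^-_t(T)\subseteq A^-_t(S)$. Suppose this holds before step $t$. By (3.1), every positive arrival up to step $t$ under $S$ occurs at least as early under $T$. Likewise, every negative arrival up to step $t$ under $T$ occurs at least as early under $S$.

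So a node that is +active by step $t$ under $S$ is so under $T$, and a node that is −active by step $t$ under $T$ is so under $S$. This gives the inclusions at step $t$ for free and confined signs alike. It also gives $N(T)\subseteq N(S)$. ∎

By (4.1), only the distribution of $N(S)$ for each separate $S$ matters. We may therefore change the source of randomness.

Let each node $v$ choose a *positive parent* $f(v)$ and a *negative parent* $g(v)$, all independently, with
$$\Pr[f(v)=u]=w^+_{uv},\qquad \Pr[g(v)=u]=w^-_{uv}.$$
The remaining probability goes to a dummy $\bot$, which never transmits and has $f(\bot)=g(\bot)=\bot$. The *parent process* replaces test (3.1) by $f(v)\in A^+_{t-1}$ for the positive sign and by $g(v)\in A^-_{t-1}$ for the negative sign.

**Lemma 4.2.** *In all four models and for every $S$, the threshold process and the parent process give the same joint distribution of arrival times, and hence of $N(S)$.*

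*Proof.* Fix a candidate table of arrival times, with zeros exactly at the seeds of each sign. It determines increasing sets $A^*_t$, where $A^*_t$ depends only on the arrivals up to step $t$. By induction on $t$, a process produces this table if and only if each nonzero entry is the first step at which its test succeeds against these *fixed* sets.

These conditions are independent, since each involves its own threshold or parent. In both processes, the test for $v$ and $*$ succeeds by step $t$ with probability $\sum_{u\in A^*_{t-1}}w^*_{uv}$. So each condition has the same probability in both processes, and therefore so does the table. ∎

Now fix the parents, write $f^j$ and $g^i$ for iterates, and put
$$d(v)=\min\{i\ge0: g^i(v)\in N_0\},\qquad \min\emptyset=\infty.$$
Negative influence can reach $v$ only along its *chain* $g^{d(v)}(v),\dots,g(v),v$, one edge per step. Hence $\tau^-(v)\in\{d(v),\infty\}$, and $N(\emptyset)=\{v:d(v)<\infty\}$.

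**Lemma 4.3.** *In each relaxed model, for fixed parents, every node $v$ has a set $R_v$, not depending on $S$, such that*
$$v\in N(\emptyset)\setminus N(S)\iff S\cap R_v\ne\emptyset.$$

*Proof.* If $d(v)=\infty$, take $R_v=\emptyset$. Assume now that $d(v)<\infty$. Note that a free positive sign has $\tau^+(u)=\min\{j:f^j(u)\in S\}$ for all $u$, and a free negative sign has $\tau^-(u)=d(u)$.

(a) *Only the positive sign is free.* The node $v$ becomes −active exactly when negative influence wins at every node of its chain. This means $\tau^+(g^i(v))\ge d(v)-i$ for all $0\le i<d(v)$. So take
$$R_v=\{f^j(g^i(v)):\ i,j\ge0,\ i+j<d(v)\}. \tag{4.2}$$

(b) *Both signs are free.* The node $v$ is saved exactly when $\tau^+(v)<d(v)$. So take $R_v=\{f^j(v):0\le j<d(v)\}$.

(c) *Only the negative sign is free.* The node $v$ is saved exactly when it becomes +active. Let $R_v$ consist of the nodes $f^j(v)$, $j\ge0$, for which
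$$j-i<d(f^i(v))\quad\text{for all }0\le i\le j. \tag{4.3}$$
If $v$ becomes +active at step $j$, then each $f^i(v)$ with $i\le j$ became +active at step $j-i$. This gives (4.3) and $f^j(v)\in S$. Conversely, suppose that $f^j(v)\in S$ and (4.3) holds. Since $\tau^-\ge d$, downward induction on $i$ shows that $f^i(v)$ is +active by step $j-i$. ∎

Case (a) is the blocking criterion in Lemma 4.3 of [5]. Case (b) is the distance rule by which [5] defines activation in its live-path graph.

**Theorem 4.3.** *In each relaxed model, for every graph, all weights and every $N_0$, the function $\sigma_{NIR}$ is monotone and submodular.*

*Proof.* By (4.1) and Lemmas 4.2 and 4.3,
$$\sigma_{NIR}(S)=\sum_{v\in V}\Pr[S\cap R_v\ne\emptyset].$$
The gain from adding $x$ to $S$ is therefore $\sum_v\Pr[x\in R_v,\ S\cap R_v=\emptyset]$. This is nonnegative and does not increase as $S$ grows. ∎

For a monotone submodular function vanishing on $\emptyset$, making $k$ successive choices of largest gain yields at least $1-1/e$ times the best value of a set of size at most $k$ [9]. So the greedy algorithm, with exact evaluation of gains, has this ratio in every relaxed model.

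### 4.3 What remains true in the CLT model.

One might hope to save the theorem by excluding zero weights, or by requiring $w^+=w^-$. Neither restriction is enough.

**Proposition 4.1.** *On the graph of Theorem 4.1, the CLT objective fails to be submodular whenever both weights of every edge are nonzero.*

*Proof.* Work in the parent process. Let $q>0$ be the probability that the path from $s$ to $u$ consists of positive parent edges and the path $r\to b_1\to\dots\to u$ consists of negative parent edges. Let $p=w^-_{ra}w^-_{ac}>0$ be the probability of the independent event that $r\to a\to c$ consists of negative parent edges.

Add $s$ to $\emptyset$ or to $\{a\}$. The node $c$ becomes −active at step 2 or never, and the influence of $s$ cannot reach it before step 3. So only $u$ can be newly saved. This happens exactly when the first event occurs and $c$ is not −active. The gain of $s$ is thus $q(1-p)$ at $\emptyset$ and $q$ at $\{a\}$. ∎

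For example, if $w^+_{uv}=w^-_{uv}=1/\mathrm{indeg}(v)$ on every edge $(u,v)$, the two gains are $1/16$ and $1/8$.

The counterexample relies on negative influence reaching $u$ by a detour. Call an instance *geodesic* if the following holds: every path that meets $N_0$ exactly in its first node, and uses only edges with $w^->0$, is a shortest path in $G$ from $N_0$ to its last node. Layered graphs are geodesic when all edges go from one layer to the next and $N_0$ lies in the first layer. So are bidirected trees with one negative seed.

**Theorem 4.4.** *The CLT objective is at most the objective of relaxed model (a). On geodesic instances the two are equal, so the CLT objective is monotone and submodular there.*

*Proof.* Run the CLT parent process. Let $d(v)<\infty$, and let $R_v$ be given by (4.2).

Suppose that $v$ is saved. Let $u=g^i(v)$ be the first node of its chain that is not −active. Negative influence arrives at $u$ at step $d(v)-i$, so $j=\tau^+(u)<d(v)-i$. Following positive parents back gives $f^j(u)\in S$. Thus $S$ meets $R_v$, which proves the inequality.

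Conversely, suppose that the instance is geodesic and $S$ meets $R_v$. Then some $u$ on the chain of $v$ has $f^j(u)\in S$ with $j<d(u)$. The chain of $u$ is a shortest path from $N_0$, so
$$j<d(u)\le d(f^i(u))+i\qquad\text{for }0\le i\le j.$$
This is (4.3) for $u$. The downward induction in case (c) used only $\tau^-\ge d$, so it applies here and shows that $u$ is +active. The chain of $v$ is cut at $u$, and $v$ is saved. ∎

## 5 Conclusion and Discussions

Among the four models, influence blocking is submodular on all instances exactly when at least one opinion is free. In that case the objective is a sum of probabilities of meeting a set, and submodularity follows at once. When both opinions are confined, seeds can complement each other, and no constant approximation ratio is possible unless P = NP. The contrast that [5] draws between the IC and CLT models on this point therefore disappears.

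These are worst-case results, and they do not contradict the measured performance of the CLDAG heuristic in [5]. It would be useful to know how close the upper bound of Theorem 4.4 is on real networks, and whether a constant ratio is achievable when $w^+=w^-$.

## Appendix

### A Proof of Theorem 4.2

We reduce from vertex cover, which is NP-complete [6]. The input is a graph $H$ with vertex set $U$ and edges $e_1,\dots,e_m$, where $m\ge1$, together with an integer $k\le|U|$. The question is whether some set of at most $k$ vertices meets every edge. Put
$$L=|U|+5m+11,\qquad M=(2L)^{\lceil 1/(2\epsilon)\rceil}.$$

The IBM instance has budget $k+1$ and $N_0=\{r\}$. It consists of shared nodes $U\cup\{r,s\}$, which have no in-edges, and $M$ gadgets that are otherwise disjoint. Each gadget contains:

1. for each $e_i=\{x,y\}$, a negative path $r\to b_i\to a_{ix}\to a_{iy}\to c_i$, together with positive edges $x\to a_{ix}$ and $y\to a_{iy}$;
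2. a positive path $s\to h_1\to\dots\to h_4\to c_1\to\dots\to c_m\to z$, of length $m+5$;
3. a negative path of length $m+6$ from $r$ to $z$, through new nodes;
4. $M$ leaves, each with a negative edge from $z$.

The graph is acyclic. Each node has at most one in-edge of each sign, so the weights are admissible. A gadget has $M$ leaves and $5m+10$ other nodes, so
$$n=|U|+2+M(M+5m+10)\le M^2+LM\le 2M^2.$$
This is polynomial in the size of $H$ for fixed $\epsilon$. With no positive seeds, every leaf becomes −active.

*Suppose that $H$ has a vertex cover $C$ with $|C|\le k$.* Take $S=C\cup\{s\}$. In every gadget and for every $e_i=\{x,y\}$, at least one of $a_{ix},a_{iy}$ becomes +active at step 1. So negative influence never reaches any $c_i$. Positive influence then reaches $z$ at step $m+5$, one step ahead of negative influence. All leaves are saved, and $\sigma_{NIR}(S)\ge M^2$.

*Suppose that $H$ has no such cover.* Let $|S|\le k+1$, and consider a gadget none of whose own nodes lies in $S$.

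- If $s\notin S$, no node of the path in item 2 becomes +active.
- If $s\in S$, then $|S\cap U|\le k$, so $S$ misses both ends of some $e_i$. The node $c_i$ becomes −active at step 4, while positive influence cannot reach it before step $4+i$. The path in item 2 is cut there.

In both cases $z$ and all its leaves become −active. So leaves are saved in at most $k+1$ gadgets. No shared node is ever saved, and hence
$$\sigma_{NIR}(S)\le(k+1)M+(5m+10)M\le LM.$$

Finally, $M^{2\epsilon}\ge2L$ gives $n^{1/2-\epsilon}<2M^{1-2\epsilon}\le M/L$. An algorithm with approximation factor $n^{1/2-\epsilon}$ therefore returns a set of value greater than $LM$ if and only if $H$ has a vertex cover of size at most $k$. The process is deterministic, so this value can be computed in polynomial time. ∎
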